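\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dL}{\mathrm d_\Lambda}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Feedback Integrators: Long-Time Averages on Ergodic Invariant Manifolds and a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback integrators keep a numerical trajectory near a prescribed invariant set for all time. We ask whether the trajectory also has the correct time averages when the exact flow on that set is ergodic. We consider smooth flows on a compact connected manifold with a smooth invariant measure, and schemes of order $p$ whose feedback contracts the normal error by a fixed factor per step. Without noise, the answer can be negative. Suppose, however, that each step adds independent, bounded, centered noise of size $\sigma$ that has a regular density and acts in all tangent directions. If $h^{p+1}+u\lesssim\sigma^2\ll h$, where $h$ is the step size and $u$ bounds otherwise arbitrary round-off errors, then the almost sure infinite-time error of the averages tends to zero, for every ergodic flow and every initial state. No hyperbolicity or mixing is assumed. The threshold $\sigma\asymp h^{(p+1)/2}$ is sharp over the class of ergodic flows. Given a Runge--Kutta method of order $p$ whose stability function has order exactly $p$, and any noise schedule with $\liminf\sigma^2/h^{p+1}=0$, we construct a $C^\infty$ Hamiltonian with two degrees of freedom and an ergodic energy level on which, along a sequence of step sizes, the numerical statistics collapse onto two periodic orbits. The example uses canonical coordinates for odd $p$ and four additional redundant coordinates for even $p$.
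\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a differential equation
\begin{equation}
\dot x=f(x),\qquad x(0)=x_0,
\end{equation}
in $\R^n$, and let $\Lambda$ be the target set on which its constraints and known first integrals take their prescribed values. The feedback integrator of Chang, Jim\'enez and Perlmutter~\cite{CJP} chooses a function $V\ge0$ with $V^{-1}(0)=\Lambda$ and discretizes $f-\alpha\nabla V$. Bae and Chang~\cite{BC} proved that the resulting trajectories stay near $\Lambda$ from the first step on. For Euler's method they also showed that the gain may be taken as large as $\alpha=\beta/h$.

\begin{theorem}[Theorem 3(i), \cite{BC}]\label{thm:BC}
Let $V$ be an analytic first integral of $f$. Suppose that $\{V\le\nu\}$ is compact and contains no critical point of $V$ outside $\Lambda$. Let $0<\varepsilon<\nu$, and let $L$ be the maximum of $\|\nabla^2V\|$ on $\{V\le\varepsilon\}$. If $0<\beta<2/L$ and $h$ is small, then $x\mapsto x+hf(x)-\beta\nabla V(x)$ maps $\{V\le\varepsilon\}$ into itself.
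\end{theorem}

Theorem~\ref{thm:BC} allows runs of unlimited length. A main purpose of such runs is to compute averages
\begin{equation}
S_N(a)\coloneqq\frac1N\sum_{k=0}^{N-1}a(x_k).
\end{equation}
If the flow on $\Lambda$ is ergodic for a smooth probability measure $\mu$, such as the microcanonical measure of an energy level, then the exact time average is $\mu(a)=\int a\,d\mu$ for almost every $x_0$. Confinement near $\Lambda$ leaves two questions open. First, does ergodicity imply that $S_N(a)$ approaches $\mu(a)$ when $N\to\infty$ first and $h\to0$ afterwards? This is a basic question for molecular dynamics~\cite{SS,Tupper}. Second, what survives in finite precision? Round-off analysis of feedback integrators is posed as a problem in~\cite{BC}, and round-off alone can bias long averages~\cite{AC}.

We study both questions for the iteration
\begin{equation}\label{eq:scheme}
x_{k+1}=\Psi_h(x_k)+\sigma B_h(x_k)\xi_k+e_k,\qquad |e_k|\le u .
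\end{equation}
Here $\Psi_h$ is the feedback integrator, the $\xi_k$ are random, and $\sigma\ge0$. The round-off error $e_k$ may be any measurable function of $\xi_0,\dots,\xi_k$ that obeys the stated bound. Smooth means $C^\infty$, and $P(y)$ denotes the orthogonal projector onto $T_y\Lambda$.

\begin{assumption}[Flow, integrator and noise]\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\Lambda\subset\R^n$ is a compact connected smooth manifold without boundary, of dimension $d\ge1$. The field $f$ is smooth and tangent to $\Lambda$. Its flow $\varphi_t$ on $\Lambda$ preserves a probability measure $\mu$ with smooth positive density.
\item $\Psi_h(x)$ is smooth in $(x,h)$ near $\Lambda\times\{0\}$, and $\Psi_h=\varphi_h+O(h^{p+1})$ on $\Lambda$, for an integer $p\ge1$.
\item For $y\in\Lambda$, $D\Psi_0(y)$ maps the normal space $N_y\Lambda$ into itself, and its restriction $Q(y)$ to that space has norm less than one.
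\item The $\xi_k\in\R^l$ are independent and have mean zero. They have a common compactly supported density $q$, with $q(0)>0$ and $\sqrt q$ Lipschitz. The matrix $B_h(x)$ is smooth in $(x,h)$, and $P(y)B_0(y)$ maps $\R^l$ onto $T_y\Lambda$ for all $y\in\Lambda$.
\end{enumerate}
\end{assumption}

The main example is
\begin{equation}\label{eq:feedback}
\Psi_h(x)=\Phi_h(x)-\beta\nabla V(x),
\end{equation}
where $\Phi_h$ is a smooth one-step method of order $p$ for $f$. Conditions (A2) and (A3) hold if $V$ is smooth, $\nabla^2V$ is positive definite on the normal spaces, and $0<\beta\|\nabla^2V\|<2$ on $\Lambda$. For Euler's method this is the scheme of Theorem~\ref{thm:BC}, in the constant-rank setting of~\cite[Proposition 6]{BC}. Discretizing a stabilizing term separately from the dynamics goes back to Ascher, Chin and Reich~\cite{ACR}. Orthogonal projection methods~\cite{HLW} also satisfy (A2) and (A3), with $Q=0$.

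We answer the two questions in two stages. Theorem~\ref{thm:above} shows that ergodicity suffices if $h^{p+1}+u\lesssim\sigma^2\ll h$, that is, if the variance of the noise dominates the error of one step. Theorem~\ref{thm:below} shows that ergodicity does not suffice for any noise schedule with $\liminf\sigma^2/h^{p+1}=0$, including $\sigma=0$. It applies to Runge--Kutta methods whose stability function has order exactly $p$. For these methods, Corollary~\ref{cor:threshold} combines the two results into a necessary and sufficient condition.

Earlier results on long averages use additional structure. For hyperbolic systems, Reich~\cite{Reich} treats numerical averages over exponentially long times, and there is a well-developed theory of random and deterministic perturbations~\cite{Kifer,Dolgopyat}. Tupper~\cite{Tupper} needs no hyperbolicity, but requires a method that preserves volume, which an attracting feedback does not. Faou and Leli\`evre~\cite{FL} sample an energy level with a diffusion of fixed strength, whereas the diffusion coefficient $\sigma^2/h$ in~\eqref{eq:scheme} tends to zero.

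The closest antecedent of Theorem~\ref{thm:above} is the work of Qi, Shen and Yi~\cite{QSY} on stochastic stability of conservative flows under small diffusions. It rests on Sobolev bounds for the Fokker--Planck equation that are uniform in the noise. The role of first integrals in $W^{1,2}$ is familiar from~\cite{BHN,CKRZ}. Our process has no Fokker--Planck equation: it is discrete, it leaves $\Lambda$, and it need not be Markov. We obtain a Sobolev bound from the entropy inequality of Donsker and Varadhan~\cite{DV} instead. The ergodic Hamiltonians in Theorem~\ref{thm:below} belong to the class introduced by Katok~\cite{Katok}, and we use the Anosov--Katok method~\cite{AK} in the Baire category form of~\cite{FH}. The new point there is that the conjugations that create ergodicity can also give the numerical drift the same sign across every invariant torus.

\section{Main Results}\label{sec:main}

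Let $\dL(x)=\operatorname{dist}(x,\Lambda)$, and let $\Pi$ be the nearest-point projection onto $\Lambda$. We write $Xb$ for the derivative of a function $b$ along a vector field $X$. By (A2),
\begin{equation}\label{eq:v}
\Psi_h(y)=\varphi_h(y)+h^{p+1}\ell(y)+O(h^{p+2}),\qquad y\in\Lambda,
\end{equation}
for a smooth map $\ell$. We call the tangent field $v\coloneqq P\ell$ the \emph{drift} of the scheme. For~\eqref{eq:feedback} it does not depend on the gain.

\subsection{Reduction to the Target Set}

Noise moves the iterates a distance of order $\sigma$ from $\Lambda$. This displaces $\Pi(x_k)$ by $O(h\sigma)$ per step, which is too large for our purposes when $p>1$. The next lemma removes this term by tilting the fibers of the projection, as in the construction of an asymptotic phase.

\begin{lemma}\label{lem:base}
Assume (A1)--(A3). There exist $r_0,h_0,C>0$, $\kappa\in(0,1)$ and a smooth family of maps $\Pi_h:\{\dL<2r_0\}\to\Lambda$, with $\Pi_0=\Pi$ and $\Pi_h|_\Lambda=\mathrm{id}$, such that for $\dL(x)\le r_0$ and $0<h\le h_0$,
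\begin{align}
\dL(\Psi_hx)&\le\kappa\,\dL(x)+Ch^{p+1},\label{eq:contract}\\
\bigl|\Pi_h(\Psi_hx)-\varphi_h(\Pi_hx)-h^{p+1}v(\Pi_hx)\bigr|&\le C\bigl(h^{p+2}+\dL(x)^2\bigr).\label{eq:base}
\end{align}
\end{lemma}

\begin{proof}
Write $x=y+z$ with $y=\Pi(x)$ and $z\in N_y\Lambda$. Then
\[
\Psi_h(y+z)=\varphi_h(y)+Q(y)z+O(h^{p+1}+h|z|+|z|^2),
\]
and~\eqref{eq:contract} follows from (A3) for small $r_0$ and $h_0$.

Set $\Pi_h(y+z)=\Pi(y+M_h(y)z)$, where $M_h=\sum_{j=1}^ph^jM_j$ and the linear maps $M_j(y):N_y\Lambda\to T_y\Lambda$ are to be chosen. On $\Lambda$ we have $D\Pi_h=P+M_h(I-P)$. Consider
\[
D(y,z,h)=\Pi_h(\Psi_h(y+z))-\varphi_h(\Pi_h(y+z)).
\]
By~\eqref{eq:v}, $D(y,0,h)=h^{p+1}v(y)+O(h^{p+2})$ and $\partial_zD(y,0,h)=E_h(y)+O(h^{p+1})$, where
\[
E_h(y)=D\Pi_h(\varphi_hy)\,D\Psi_h(y)\big|_{N_y\Lambda}-D\varphi_h(y)M_h(y).
\]
This map takes values in $T_{\varphi_hy}\Lambda$, and $E_0=0$ by (A3).

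Start from $M_h=0$, and suppose that $E_h=h^jE^{(j)}+O(h^{j+1})$ with $1\le j\le p$. Then $E^{(j)}(y)$ takes values in $T_y\Lambda$. Adding $h^jM_j$ to $M_h$ changes $E_h$ by $h^jM_j(Q-I)+O(h^{j+1})$. The choice $M_j=E^{(j)}(I-Q)^{-1}$ therefore removes the term of order $j$. After $p$ steps, $E_h=O(h^{p+1})$. Taylor's formula in $z$ gives
\[
D=h^{p+1}v(y)+O(h^{p+2}+h^{p+1}|z|+|z|^2).
\]
Since $h^{p+1}|z|\le h^{2p+2}+|z|^2$ and $|\Pi_hx-y|\le Ch|z|$, this proves~\eqref{eq:base}.
\end{proof}

Let $b\in C^2(\Lambda)$, and expand $b\circ\Pi_h$ about $\Psi_hx$. The term linear in the noise has mean zero. Hence, for $\dL(x)\le r_0$, $y=\Pi_hx$ and small $h,\sigma$,
\begin{multline}\label{eq:mean}
\E\,b\bigl(\Pi_h(\Psi_hx+\sigma B_h(x)\xi_0)\bigr)\\
=b(\varphi_hy)+h^{p+1}(vb)(y)+O\bigl(\|b\|_{C^2}(\sigma^2+h^{p+2}+\dL(x)^2)\bigr).
\end{multline}

\subsection{Convergence at and above the Threshold}\label{subsec:above}

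Throughout this subsection, Assumption~\ref{ass} holds, $A>0$ is fixed, and
\begin{equation}\label{eq:regime}
h^{p+1}+u\le A\sigma^2,\qquad \sigma^2\le h\le h_0 .
\end{equation}
The constants $h_0,c,C>0$ may depend on $A$ and on the objects in Assumption~\ref{ass}. They do not depend on $h,\sigma,u,x_0$ or the errors $e_k$.

By~\eqref{eq:contract}, $\dL(x_{k+1})\le\kappa\,\dL(x_k)+C\sigma$. Thus a tube $\mathcal T=\{\dL\le C_0\sigma\}$ is positively invariant for every realization of the noise. We allow any $x_0\in\mathcal T$, and define the base points
\begin{equation}
y_0=\Pi_h(x_0),\qquad y_{k+1}=\Pi_h(x_{k+1}-e_k).
\end{equation}
They are taken before rounding, so that their laws have densities. They satisfy
\begin{equation}\label{eq:close}
|y_k-\Pi_hx_k|\le Cu,\qquad |x_k-y_k|\le C\sigma .
\end{equation}
We first compare one step of $(y_k)$ with a Markov kernel that nearly preserves $\mu$. Relative entropy is denoted by $\KL$.

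\begin{lemma}\label{lem:kernel}
There is a Markov kernel $\mathcal K$ on $\Lambda$, depending on $h$ and $\sigma$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\mu\mathcal K\le(1+C\sigma^2)\mu$.
\item $\mathcal K(y,dy')\ge c\,\sigma^{-d}\,\mathbf 1\{|y'-\varphi_hy|\le c\sigma\}\,\mu(dy')$.
\item The conditional law $\pi_k$ of $y_{k+1}$ given $\xi_0,\dots,\xi_{k-1}$ satisfies
\[
\pi_k\le C\sigma^{-d}\mu,\qquad \KL\bigl(\pi_k\,\|\,\mathcal K(y_k,\cdot)\bigr)\le C\sigma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\Lambda$, put $\hat y=\varphi_hy$ and
\[
L(y)=D\Pi_h(\hat y)B_h(y):\R^l\to T_{\hat y}\Lambda .
\]
By (A4), for small $h$ this map has a uniformly bounded right inverse $L(y)^+$. Let $\mathcal R_{\hat y}$ be the inverse of the local chart $\Lambda\ni y'\mapsto P(\hat y)(y'-\hat y)$. For small $w\in\R^l$, set $g_w(y)=\mathcal R_{\hat y}(L(y)w)$.

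Fix a ball $\mathbb B$ centered at $0$ that contains the unit neighborhood of $\operatorname{supp}q$, and put
\[
q_\sigma=(1-\sigma^2)q+\sigma^2\mathbf 1_{\mathbb B}/|\mathbb B| .
\]
Let $\mathcal K(y,\cdot)$ be the law of $g_{\sigma\zeta}(y)$, where $\zeta$ has density $q_\sigma$.

(i) The maps $g_w$ are diffeomorphisms of $\Lambda$, smooth in $(w,h)$, and $g_0=\varphi_h$ preserves $\mu$. The density of $(g_w)_*\mu$ with respect to $\mu$ is therefore $1$, plus a term linear in $w$, plus $O(|w|^2)$. Put $w=\sigma\zeta$ and use $\E\zeta=0$.

(ii) The density $q_\sigma$ is bounded below near $0$, and $L,L^+$ are bounded. Hence the density of $L(y)\zeta$ is bounded below on a fixed ball about $0$ in $T_{\hat y}\Lambda$. Scaling by $\sigma$ and applying $\mathcal R_{\hat y}$ gives (ii).

(iii) Fix $\xi_0,\dots,\xi_{k-1}$, and write $\hat y=\varphi_hy_k$ and $L=L(y_k)$. For $\xi\in\mathbb B$, define
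\[
Y(\xi)=\sigma^{-1}P(\hat y)\bigl(\Pi_h(\Psi_hx_k+\sigma B_h(x_k)\xi)-\hat y\bigr).
\]
By~\eqref{eq:base}, \eqref{eq:close} and~\eqref{eq:regime},
\[
|Y(0)|\le C\sigma^{-1}(h^{p+1}+u+\sigma^2)\le C\sigma .
\]
Also $|\Psi_hx_k-\hat y|+|x_k-y_k|\le C\sigma$, so $DY=L+O(\sigma)$ on $\mathbb B$. Consequently
\[
\Xi(\xi)\coloneqq\xi+L^+\bigl(Y(\xi)-L\xi\bigr)
\]
is within $C\sigma$ of the identity in $C^1(\mathbb B)$. Since $L\Xi=Y$, we have $y_{k+1}=g_{\sigma\Xi(\xi_k)}(y_k)$.

For small $\sigma$, the map $\Xi$ is injective and its image contains $\operatorname{supp}q$. The density $\tilde q$ of $\Xi(\xi_k)$ is bounded and supported in $\mathbb B$. This gives $\pi_k\le C\sigma^{-d}\mu$. Because $\sqrt q$ is Lipschitz, the change of variables formula also gives $|\sqrt{\tilde q}-\sqrt q|\le C\sigma$. Therefore, on $\mathbb B$,
\[
(\tilde q-q_\sigma)^2\le C\sigma^2(q+\sigma^2)\le C\sigma^2q_\sigma .
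\]
It follows that $\KL(\tilde q\,\|\,q_\sigma)\le\int_{\mathbb B}(\tilde q-q_\sigma)^2/q_\sigma\le C\sigma^2$. The measures $\pi_k$ and $\mathcal K(y_k,\cdot)$ are the images of $\tilde q$ and $q_\sigma$ under the same map, so their relative entropy is no larger.
\end{proof}

For $k\ge1$, let $\rho_k$ be the density of the law of $y_k$ with respect to $\mu$. Put
\[
\bar\rho_N=\frac1N\sum_{k=2}^{N+1}\rho_k,\qquad N_\sigma=\bigl\lceil\sigma^{-2}\log(1/\sigma)\bigr\rceil .
\]
The next estimate prevents the numerical trajectory from concentrating on sets of small measure.

\begin{proposition}\label{prop:sobolev}
For every $N\ge N_\sigma$ there is a function $\psi$ on $\Lambda$ with
\[
\|\psi\|_{W^{1,2}}\le C,\qquad \bigl\|\sqrt{\bar\rho_N}-\psi\bigr\|_{L^2(\mu)}\le C\sigma .
\]
\end{proposition}

\begin{proof}
Write $\psi_k=\sqrt{\rho_k}$ and $\Ent_k=\int\rho_k\log\rho_k\,d\mu$. Lemma~\ref{lem:kernel}(iii) gives
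\[
0\le\Ent_k\le C\log(1/\sigma).
\]
Let $\mathsf P$ be the law of $(y_k,y_{k+1})$, and let $\mathsf Q=\rho_k(y)\mu(dy)\mathcal K(y,dy')$. By Lemma~\ref{lem:kernel}(iii) and convexity of relative entropy, $\KL(\mathsf P\|\mathsf Q)\le C\sigma^2$. Apply the entropy inequality
\[
\int G\,d\mathsf P\le\KL(\mathsf P\|\mathsf Q)+\log\int e^G\,d\mathsf Q
\]
to the $\mathsf P$-integrable function $G(y,y')=\log\psi_{k+1}(y')-\log\psi_k(y)$. We obtain
\begin{equation}\label{eq:DV}
\tfrac12(\Ent_{k+1}-\Ent_k)\le C\sigma^2+\log\iint\psi_k(y)\psi_{k+1}(y')\,\mathcal K(y,dy')\mu(dy).
\end{equation}
Define
\[
\mathcal D_k=\iint|\psi_{k+1}(y')-\psi_k(y)|^2\,\mathcal K(y,dy')\mu(dy).
\]
By Lemma~\ref{lem:kernel}(i), the double integral in~\eqref{eq:DV} is at most $1+C\sigma^2-\mathcal D_k/2$. Since $\log t\le t-1$,
\begin{equation}\label{eq:dissipation}
\mathcal D_k\le\Ent_k-\Ent_{k+1}+C\sigma^2 .
\end{equation}

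Let $r=c\sigma/2$, with $c$ from Lemma~\ref{lem:kernel}(ii). Introduce the nonlocal energy of~\cite{BBM},
\[
\mathcal E(\phi)=r^{-d-2}\iint_{|y'-y''|\le r}|\phi(y')-\phi(y'')|^2\,\mu(dy')\mu(dy'').
\]
If $|y'-y''|\le r$ and $|\hat y-y'|\le r$, then both $y'$ and $y''$ lie within $c\sigma$ of $\hat y$. Moreover,
\[
|\psi_{k+1}(y')-\psi_{k+1}(y'')|^2\le2|\psi_{k+1}(y')-\psi_k(\varphi_{-h}\hat y)|^2+2|\psi_{k+1}(y'')-\psi_k(\varphi_{-h}\hat y)|^2 .
\]
Integrate over these triples. Balls of radius $r$ in $\Lambda$ have measure comparable to $r^d$, and $\varphi_h$ preserves $\mu$. Lemma~\ref{lem:kernel}(ii) then yields $\mathcal E(\psi_{k+1})\le C\sigma^{-2}\mathcal D_k$. The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex, so summing~\eqref{eq:dissipation} gives
\[
\mathcal E\bigl(\sqrt{\bar\rho_N}\bigr)\le\frac1N\sum_{k=1}^N\mathcal E(\psi_{k+1})\le C\Bigl(1+\frac{\log(1/\sigma)}{N\sigma^2}\Bigr)\le C .
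\]

Finally, take a smooth $\chi\ge0$ supported in $(-1,1)$ with $\chi(0)>0$, and set
\[
m_r(y,y')=\frac{\chi(|y-y'|^2/r^2)}{\int\chi(|y-y''|^2/r^2)\,\mu(dy'')},\qquad
\psi(y)=\int m_r(y,y')\sqrt{\bar\rho_N(y')}\,\mu(dy').
\]
We have $m_r\le Cr^{-d}$, $|\nabla_ym_r|\le Cr^{-d-1}$ and $\int\nabla_ym_r\,\mu(dy')=0$. The Cauchy--Schwarz inequality gives $\|\psi-\sqrt{\bar\rho_N}\|_{L^2}^2\le Cr^2\mathcal E(\sqrt{\bar\rho_N})$ and $\|\nabla\psi\|_{L^2}^2\le C\mathcal E(\sqrt{\bar\rho_N})$. As $\|\sqrt{\bar\rho_N}\|_{L^2}=1$, the proof is complete.
\end{proof}

We can now bound the numerical error over unlimited times by the error of the exact finite-time average $a_T\coloneqq T^{-1}\int_0^Ta\circ\varphi_t\,dt$.

\begin{theorem}\label{thm:above}
Suppose that Assumption~\ref{ass} holds, and fix $A>0$. There exist $h_0,C>0$ such that the following holds under~\eqref{eq:regime}, for every $x_0\in\Lambda$ and all errors $e_k$ allowed in~\eqref{eq:scheme}.
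\begin{enumerate}[label=(\roman*)]
\item Let $a$ have bounded $C^2$ norm, let $T\ge1$ and $m=\max\{d,2\}$, and put
\[
\Delta=C\,\|a_T-\mu(a)\|_{L^m(\mu)}+Ce^{CT}\Bigl(h+\frac{\sigma^2}{h}\Bigr)\|a\|_{C^2}.
\]
Then $\E|S_N(a)-\mu(a)|\le\Delta$ for all $N\ge N_\sigma$, and almost surely
\[
\limsup_{N\to\infty}|S_N(a)-\mu(a)|\le\Delta .
\]
\item Suppose that the flow is ergodic for $\mu$, or more generally that every invariant function in $W^{1,2}(\Lambda)$ is constant. For every continuous $a$ and every $\eta>0$ there is $\tau>0$, independent of $x_0$ and $(e_k)$, such that $h+\sigma^2/h\le\tau$ implies
\[
\limsup_{N\to\infty}|S_N(a)-\mu(a)|\le\eta\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work with any $x_0\in\mathcal T$ and $N\ge N_\sigma$. Let $\nu_N=N^{-1}\sum_{k=2}^{N+1}\delta_{y_k}$, so that $\E\nu_N=\bar\rho_N\mu$. For $b\in C^2(\Lambda)$, \eqref{eq:mean} and~\eqref{eq:close} give
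\[
b(y_{k+1})-b(y_k)=h\,(fb)(y_k)+Z_k+O\bigl(\|b\|_{C^2}(h^2+\sigma^2)\bigr),
\]
where the $Z_k$ are martingale differences bounded by $C\sigma\|b\|_{C^1}$. Sum over $k$ and divide by $Nh$. Since $N\ge\sigma^{-2}$,
\begin{equation}\label{eq:coboundary}
\E|\nu_N(fb)|\le C\|b\|_{C^2}\Bigl(\frac1{Nh}+\frac{\sigma}{h\sqrt N}+h+\frac{\sigma^2}h\Bigr)\le C\|b\|_{C^2}\Bigl(h+\frac{\sigma^2}h\Bigr).
\end{equation}

(i) Take $b=\int_0^T(1-t/T)\,a\circ\varphi_t\,dt$. Then $fb=a_T-a$ and $\|b\|_{C^2}\le Ce^{CT}\|a\|_{C^2}$. With $g=a_T-\mu(a)$, we have
\[
\nu_N(a)-\mu(a)=\nu_N(g)-\nu_N(fb).
\]
Proposition~\ref{prop:sobolev}, H\"older's inequality and the Sobolev embedding $W^{1,2}\subset L^{2m/(m-1)}$ yield
\[
\E|\nu_N(g)|\le\int|g|\,\bar\rho_N\,d\mu\le2\int|g|\,\psi^2d\mu+C\sigma^2\|g\|_\infty\le C\|g\|_{L^m}+C\sigma^2\|a\|_\infty .
\]
By~\eqref{eq:close}, $|S_N(a)-\nu_N(a)|\le C\sigma\|a\|_{C^1}$. Since $\sigma\le h+\sigma^2/h$, these estimates and~\eqref{eq:coboundary} prove the bound in expectation.

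For the almost sure bound, divide the steps into blocks of length $N_\sigma$. Conditionally on the past, each block is an iteration of the form~\eqref{eq:scheme} started in $\mathcal T$. The conditional mean of its average is therefore within $\Delta$ of $\mu(a)$. The block averages minus their conditional means are bounded martingale differences, so their Ces\`aro means tend to zero almost surely. This proves (i).

(ii) By the same block argument, it suffices to show that $\E S_{N_\sigma}(a)\to\mu(a)$ along any sequence of admissible data with $x_0\in\mathcal T$ and $h+\sigma^2/h\to0$. By Proposition~\ref{prop:sobolev} and Rellich's theorem, every subsequence has a further subsequence on which $\sqrt{\bar\rho_{N_\sigma}}$ converges in $L^2$ to some $\psi_*\in W^{1,2}$. Here $\psi_*\ge0$ and $\|\psi_*\|_{L^2}=1$. By~\eqref{eq:coboundary}, $\int(fb)\psi_*^2\,d\mu=0$ for all smooth $b$. Thus $\psi_*^2\mu$ is invariant, so $\psi_*$ is an invariant function, and hence $\psi_*=1$. It follows that $\bar\rho_{N_\sigma}\to1$ in $L^1(\mu)$. Together with~\eqref{eq:close} and the continuity of $a$, this proves the claim.
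\end{proof}

\begin{remark}
For Euler's method the gain need not be constant or smooth. Let $V$ be as below~\eqref{eq:feedback}, and fix $\beta_->0$. Let $\beta_k$ be any measurable function of $\xi_0,\dots,\xi_{k-1}$ with $\beta_k\ge\beta_-$ and $\beta_k\|\nabla^2V(x_k)\|\le2-\beta_-$. The step from $y+z$, with $z\in N_y\Lambda$, ends at
\[
y+hf(y)+(I-\beta_k\nabla^2V(y))z+O(h^2+|z|^2).
\]
Hence~\eqref{eq:contract} holds uniformly, and the nearest point of $\Lambda$ to the endpoint is $\varphi_h(y)+O(h^2+|z|^2)$. The proof of Theorem~\ref{thm:above}, with $\Pi_h=\Pi$, uses nothing more about the integrator. It therefore also covers the stepwise adaptive rule of~\cite{BC}.
\end{remark}

\subsection{Failure below the Threshold}\label{subsec:below}

We now use the scheme~\eqref{eq:feedback} with $B_h=I$ and $u=0$. Let $\Phi_h$ be a Runge--Kutta method of order $p$ whose stability function satisfies
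\begin{equation}\label{eq:stab}
R(\zeta)=e^\zeta+c_0\zeta^{p+1}+O(\zeta^{p+2}),\qquad c_0\ne0 .
\end{equation}
Examples are Euler's method, the classical fourth-order method, and the Gauss and Radau methods. In particular, every order $p$ occurs.

Identify $\R^4$ with $\mathbb C^2$. Let $\mathcal H$ be the set of positive smooth functions on $\mathbb C^2\setminus\{0\}$ that are positively homogeneous of degree two, with the topology of $C^\infty(S^3)$. For $H\in\mathcal H$, let $X_H=2i\,\partial H/\partial\bar z$ be its Hamiltonian field. Let $\mu_H$ be the normalized Liouville measure on $\Sigma_H=\{H=1\}$. The oscillators
\[
H_\lambda(z)=\tfrac12\bigl(|z_1|^2+\lambda|z_2|^2\bigr),\qquad\lambda>0,
\]
have frequencies $1$ and $\lambda$. On $\Sigma_{H_\lambda}$ put $s=\lambda|z_2|^2/2\in[0,1]$ and $\vartheta_j=\arg z_j$. The Liouville measure is uniform in $(s,\vartheta_1,\vartheta_2)$. The level sets $\mathbb T_{\lambda,s}$ of $s$ are tori for $0<s<1$. For $s=0,1$ they are circles in the \emph{axes} $\{z_2=0\}$ and $\{z_1=0\}$.

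\begin{definition}\label{def:system}
The system associated with $H\in\mathcal H$ is the following. For odd $p$, take
\[
x=z,\qquad f=X_H,\qquad V=\tfrac12(H-1)^2 .
\]
For even $p$, take $x=(z,w)\in\mathbb C^2\times\mathbb C^2$ and
\begin{gather*}
f(z,w)=\bigl(X_H(z),\ \epsilon\,DW(z)X_H(z)+i\,\mathrm{diag}(2,4)\,(w-\epsilon W(z))\bigr),\\
V=\tfrac12(H-1)^2+\tfrac12|w-\epsilon W(z)|^2,\qquad W_j(z)=z_j^2\,e^{i|z_2|^2},
\end{gather*}
where $\epsilon>0$ is a small constant fixed in Lemma~\ref{lem:signs}.
\end{definition}

In both cases $V$ is a first integral of $f$, and its Hessian is positive definite normal to $\Lambda_H=V^{-1}(0)$. The coordinate $z$ identifies $\Lambda_H$ with $\Sigma_H$, and the flow on it with that of $X_H$. Let $v_H$ be the drift, and let $\omega_H$ be its divergence with respect to $\mu_H$. We extend $\omega_H$ to $\mathbb C^2\setminus\{0\}$ as a homogeneous function of degree zero. It involves finitely many derivatives of $H$, so it depends continuously on $H$ in the uniform norm.

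\begin{lemma}\label{lem:signs}
For $H=H_2$, and for small $\epsilon>0$ when $p$ is even, $\omega_H$ is strictly positive on one axis and strictly negative on the other.
\end{lemma}

\begin{proof}
For $H=H_2$ the field is linear, $f(x)=\mathsf Ax$, with $\mathsf A=i\,\mathrm{diag}(1,2)$ for odd $p$ and $\mathsf A=i\,\mathrm{diag}(1,2,2,4)$ for even $p$. By~\eqref{eq:stab}, $\ell=c_0\mathsf A^{p+1}x$. Let $\nabla_0$ be the gradient for the metric that $\Sigma_{H_2}$ inherits from $\mathbb C^2$. Here $s=|z_2|^2$, and
\[
|\nabla_0s|^2=\frac{8s(1-s)}{|\nabla H_2|^2}.
\]
A field $X$ that is invariant under rotations of $z_1$ and $z_2$ has divergence $\frac{d}{ds}(Xs)$. If $Xs$ is a nowhere vanishing smooth multiple of $s(1-s)$, this divergence has opposite strict signs at $s=0$ and $s=1$.

Let $p$ be odd. Then $c_1=c_0i^{p+1}$ is real, and $\ell=c_1\bigl(\nabla H_2+(2^p-1)\nabla|z_2|^2\bigr)$. Hence $v=c_1(2^p-1)\nabla_0s$, and the claim follows.

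Let $p$ be even. Then $c_1=c_0i^p$ is real. The $z_j$- and $w_j$-components of $\ell$ are $ic_1j^{p+1}z_j$ and $ic_1(2j)^{p+1}\epsilon W_j$, for $j=1,2$. Subtract the field with components $ic_1j^{p+1}z_j$ and $2ic_1j^{p+1}\epsilon W_j$. That field generates rotations of $\Lambda_H$, so it is tangent and has divergence zero. The remainder has only $w$-components, equal to $i\epsilon b_jW_j$, where
\[
b_j=c_1(2^{p+1}-2)j^{p+1}.
\]
Its tangential part is dual, in the metric of $\Lambda_H$, to the smooth one-form
\[
\epsilon^2\sum_jb_j\langle iW_j,dW_j\rangle=\epsilon^2\sum_jb_j|z_j|^4(2\,d\vartheta_j+ds).
\]
The metric of $\Lambda_H$ differs from that of $\Sigma_{H_2}$ by $\epsilon^2|dW|^2$. Thus $\omega_H=\epsilon^2\operatorname{div}X+O(\epsilon^4)$, where $X$ is rotation invariant and
\[
Xs=\bigl(b_1|z_1|^4+b_2|z_2|^4\bigr)|\nabla_0s|^2 .
\]
Here we used that $ds$ and $d\vartheta_j$ are orthogonal on $\Sigma_{H_2}$. Since $b_1b_2>0$, the claim follows for small $\epsilon$.
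\end{proof}

Let $\mathcal G$ be the group of smooth symplectic diffeomorphisms of $\mathbb C^2\setminus\{0\}$ that commute with positive dilations and equal the identity near the axes. The following is the basic step of the Anosov--Katok method~\cite{AK,Katok}, in the form that we need.

\begin{lemma}\label{lem:AK}
Let $\lambda>0$ be rational, let $g$ be continuous on $\Sigma_{H_\lambda}$, and let $s_0\in(0,\frac12)$ and $\eta>0$. There is $\Theta\in\mathcal G$ that preserves $H_\lambda$ and each $\mathbb T_{\lambda,s}$ with $s\notin(s_0,1-s_0)$, and has the following property. The mean $G(s)$ of $g\circ\Theta^{-1}$ over $\mathbb T_{\lambda,s}$ satisfies
\begin{equation}\label{eq:equi}
\int_{s_0}^{1-s_0}|G(s)-G_*|\,ds<\eta
\end{equation}
for a constant $G_*$ with $|G_*|\le\|g\|_\infty$.
\end{lemma}

\begin{proof}
Write $\lambda=n_2/n_1$ in lowest terms. Put $\theta=n_1\vartheta_2-n_2\vartheta_1$, and extend $s$ homogeneously with degree zero. On $\Sigma_{H_\lambda}$, away from the axes, $(s,\theta)$ labels the periodic orbits of $H_\lambda$. The Poisson bracket $\{s,\theta\}$ is a nonzero constant divided by $H_\lambda$.

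Let $k(s,\theta)$ be smooth and vanish near $s=0$ and $s=1$. The Hamiltonian $H_\lambda\,k(s,\theta)$ commutes with $H_\lambda$, and its flow lies in $\mathcal G$. It moves $(s,\theta)$ by the Hamiltonian flow of $k$, up to a constant rescaling of time. It therefore suffices to build a suitable map $S$ of the $(s,\theta)$-cylinder from such flows, and to let $\Theta^{-1}$ be its lift. Then $G(s)$ is the mean over $\theta$ of $\bar g(S(s,\theta))$, where $\bar g$ is the orbit average of $g$.

Use affine coordinates $(X,Y)\in[-1,1]\times\R/2\mathbb Z$ on the annulus $s_0\le s\le1-s_0$. For a large integer $j$, take a Hamiltonian that is a function of $X^{2j}+Y^{2j}$ and is supported in the open square $(-1,1)^2$. Choose it so that its time-one map $S_1$ advances each curve
\[
X^{2j}+Y^{2j}=r^{2j},\qquad 1/j\le r\le1-1/j,
\]
counterclockwise by a quarter of a period. By symmetry, $S_1(X,Y)=(-Y,X)$ on these curves. Their complement in the square has area tending to zero as $j\to\infty$.

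Let $S_2$ be generated by a function of $s$ alone, chosen so that $S_2(X,Y)=(X,Y+MX)$ on the annulus. Put $S=S_2\circ S_1$. This map preserves $s$ outside the open annulus, and $S(X,Y)=(-Y,X-MY)$ on the curves above. As $M\to\infty$,
\[
\frac12\int_{-1}^1\bar g(-Y,X-MY)\,dY
\]
converges uniformly in $X$ to the mean $G_*$ of $\bar g$ over the annulus. This follows from the Riemann--Lebesgue lemma after approximating $\bar g$ by trigonometric polynomials in its second argument. Taking $j$ and $M$ large gives~\eqref{eq:equi}.
\end{proof}

\begin{theorem}\label{thm:below}
Let $\Phi_h$ be a Runge--Kutta method of order $p$ that satisfies~\eqref{eq:stab}. Let $\sigma(h)\ge0$ be any function with
\[
\liminf_{h\to0}\ \sigma(h)^2/h^{p+1}=0 .
\]
Fix a noise density as in (A4), and a gain $\beta>0$ with $\beta\|\nabla^2V\|<2$ on $\Lambda_{H_2}$. Then every neighborhood of $H_2$ in $\mathcal H$ contains a Hamiltonian $H$ with the following properties.
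\begin{enumerate}[label=(\roman*)]
\item The flow of $H$ on $\Sigma_H$ is ergodic for $\mu_H$.
\item Apply~\eqref{eq:scheme} and~\eqref{eq:feedback} to the system of Definition~\ref{def:system}, with $B_h=I$, $u=0$ and $\sigma=\sigma(h)$. Let $a=|z_1z_2|^2$, so that $\mu_H(a)>0$. There are step sizes $h_j\to0$ such that, for $h=h_j$ and every $x_0\in\Lambda_H$,
\[
\limsup_{N\to\infty}S_N(a)\le1/j\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $t_i\to0$ with $\sigma(t_i)^2/t_i^{p+1}\to0$. Let $\mathcal U$ be a small open neighborhood of $H_2$ on which (A3) and the signs in Lemma~\ref{lem:signs} persist. We assume that $\omega_H<0$ on $\{z_2=0\}$ and $\omega_H>0$ on $\{z_1=0\}$; in the other case all signs in Step 2 are reversed. Let $\mathcal A$ be the intersection of $\mathcal U$ with the closure of
\[
\{H_\lambda\circ\Gamma:\ \lambda>0,\ \Gamma\in\mathcal G\}.
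\]
It is a nonempty Baire space, and the elements $H_\lambda\circ\Gamma$ with rational $\lambda$ are dense in it.

We perturb such an element $H=H_\lambda\circ\Gamma$ as follows. With $\Theta$ from Lemma~\ref{lem:AK}, put
\begin{equation}\label{eq:Hprime}
H'=H_{\lambda'}\circ\Theta\circ\Gamma,\qquad\lambda'\text{ irrational}.
\end{equation}
Since $\Theta$ preserves $H_\lambda$, we have $H'\to H$ as $\lambda'\to\lambda$. On $\Sigma_{H'}$, the function
\[
F=\bigl(\lambda'|z_2|^2/2\bigr)\circ\Theta\circ\Gamma
\]
is a smooth first integral. Each level $\{F=s\}$ carries a unique invariant probability measure $m_s$, the image of the uniform measure on $\mathbb T_{\lambda',s}$. Moreover $\mu_{H'}=\int_0^1m_s\,ds$, and the levels $F=0$ and $F=1$ lie in the axes.

\smallskip
\emph{Step 1: ergodicity is generic.} For $\eta>0$ and a continuous function $g$ homogeneous of degree zero, let
\[
\mathcal O(g,\eta)=\Bigl\{H\in\mathcal A:\ \inf_{T>0}\|g_T-\mu_H(g)\|_{L^1(\mu_H)}<\eta\Bigr\}.
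\]
This set is open. To see that it is dense, apply Lemma~\ref{lem:AK} to $g\circ\Gamma^{-1}$, with $s_0$ and the tolerance so small that $\int_0^1|G-G_*|\,ds<\eta/2$. As $\lambda'\to\lambda$, $m_s(g)\to G(s)$ uniformly in $s$. For $\lambda'$ close to $\lambda$, the flow of $H'$ therefore satisfies
\[
\lim_{T\to\infty}\|g_T-\mu_{H'}(g)\|_{L^1}=\int_0^1|m_s(g)-\mu_{H'}(g)|\,ds\le2\int_0^1|m_s(g)-G_*|\,ds<\eta .
\]
The Birkhoff limit $g^*$ always satisfies $\|g^*-\mu_H(g)\|_{L^1}\le\|g_T-\mu_H(g)\|_{L^1}$. Intersecting over a countable dense set of $g$ and over $\eta=1/j$, we conclude that (i) holds on a residual subset of $\mathcal A$.

\smallskip
\emph{Step 2: the drift can cross all tori in one direction.} For $H'$ as in~\eqref{eq:Hprime}, put $J(s)=m_s(v_{H'}F)$. For smooth $\chi$, integration by parts gives
\[
\int\chi'(F)\,v_{H'}F\,d\mu_{H'}=-\int\chi(F)\,\omega_{H'}\,d\mu_{H'} .
\]
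Since $\omega_{H'}$ has mean zero, it follows that
\begin{equation}\label{eq:flux}
J(s)=\int_0^sm_t(\omega_{H'})\,dt=-\int_s^1m_t(\omega_{H'})\,dt .
\end{equation}
We claim that $\Theta$ can be chosen so that, for all irrational $\lambda'$ close to $\lambda$,
\begin{equation}\label{eq:sign}
J(s)<0\qquad\text{for }0<s<1 .
\end{equation}
Let $g=\omega_H\circ\Gamma^{-1}$ on $\Sigma_{H_\lambda}$. Since $\Gamma$ fixes the axes, there are $\gamma>0$ and $s_0\in(0,\frac12)$ such that $g\le-2\gamma$ for $s\le s_0$ and $g\ge2\gamma$ for $s\ge1-s_0$. Apply Lemma~\ref{lem:AK} with this $s_0$ and $\eta=\gamma s_0/4$. As $\lambda'\to\lambda$, $m_s(\omega_{H'})\to G(s)$ uniformly. For $\lambda'$ close to $\lambda$ we therefore have
\begin{gather*}
m_s(\omega_{H'})\le-\gamma\ \text{ on }[0,s_0],\qquad m_s(\omega_{H'})\ge\gamma\ \text{ on }[1-s_0,1],\\
\int_{s_0}^{1-s_0}|m_s(\omega_{H'})-G_*|\,ds<\gamma s_0/4 .
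\end{gather*}
By~\eqref{eq:flux}, $J(s)\le-\gamma s$ on $[0,s_0]$ and $J(s)\le-\gamma(1-s)$ on $[1-s_0,1]$. On $[s_0,1-s_0]$, $J$ differs by at most $\gamma s_0/2$ from the linear interpolant of its endpoint values. Both of these values are at most $-\gamma s_0$. This proves~\eqref{eq:sign}.

\smallskip
\emph{Step 3: collapse of the stationary measures.} The proof of~\eqref{eq:contract} is uniform in $H\in\mathcal U$ if $\mathcal U$ is small. Let $\mathcal N$ be the closed $r_0/2$-neighborhood of $\Lambda_{H_2}$. Shrink $\mathcal U$ so that each $\Lambda_H$ is within Hausdorff distance $(1-\kappa)r_0/8$ of $\Lambda_{H_2}$, and discard finitely many $t_i$. For all $H\in\mathcal U$ and $h=t_i$, the iteration is then a Feller chain on the compact set $\mathcal N$. Define
\[
M_i(H)=\max\{\pi(a):\ \pi\text{ is a stationary probability measure of this chain}\}.
\]
We show that $M_i(H')\to0$ if $H'\in\mathcal U$ satisfies~\eqref{eq:sign}.

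Let $\pi_i$ be stationary for $H'$ and $h=t_i$. By~\eqref{eq:contract}, it is supported within distance $C(\sigma(t_i)+t_i^{p+1})$ of $\Lambda_{H'}$. The remainder in~\eqref{eq:mean} is thus $o(h^{p+1})$ on its support. With $\nu_i=(\Pi_h)_*\pi_i$, stationarity gives
\begin{equation}\label{eq:stationary}
\nu_i(b\circ\varphi_h-b)+h^{p+1}\nu_i(v_{H'}b)=o(h^{p+1})
\end{equation}
for each smooth $b$. Let $\nu$ be a weak limit point of the $\pi_i$, and hence of the $\nu_i$. Dividing~\eqref{eq:stationary} by $h$ shows that $\nu(fb)=0$. So $\nu$ is invariant, and $\nu=\int m_s\,(F_*\nu)(ds)$. Now take $b=F$. The first term in~\eqref{eq:stationary} vanishes, and division by $h^{p+1}$ gives
\[
0=\nu(v_{H'}F)=\int J(s)\,(F_*\nu)(ds).
\]
By~\eqref{eq:flux} and~\eqref{eq:sign}, $F_*\nu$ is supported in $\{0,1\}$. Hence $\nu(a)=0$, as required.

\smallskip
\emph{Step 4: collapse is generic.} For fixed $i$, the map $\Psi_{t_i}$ depends continuously on $H$, uniformly on $\mathcal N$. Limits of stationary measures are therefore stationary, and $M_i$ is upper semicontinuous. Consequently
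\[
\mathcal O_j=\bigcup_{i\ge j}\{H\in\mathcal A:\ M_i(H)<1/j\}
\]
is open. It is dense by Steps 2 and 3. By Step 1 and Baire's theorem, some $H\in\mathcal A$ satisfies (i) and lies in every $\mathcal O_j$. For each $j$, choose $i\ge j$ with $M_i(H)<1/j$, and put $h_j=t_i$.

Fix $h=h_j$ and $x_0\in\Lambda_H$. Apply the martingale law of large numbers to $b(x_{k+1})-\E[b(x_{k+1})\mid x_k]$, for $b$ in a countable dense subset of $C(\mathcal N)$. It shows that almost surely every limit point of the empirical measures is stationary. This proves (ii).
\end{proof}

The zero set of $a$ in $\Sigma_H$ consists of two circles. They are periodic orbits of every $H\in\mathcal A$, because $X_H$ is tangent to the axes. Thus Theorem~\ref{thm:below} says that the numerical statistics concentrate on two periodic orbits, while almost every exact trajectory is equidistributed.

\begin{definition}
A scheme with noise schedule $\sigma(h)$ \emph{reproduces $\mu$} if, for every continuous $a$, there is a function $\eta(h)\to0$ such that, for all small $h$ and every $x_0\in\Lambda$,
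\[
\limsup_{N\to\infty}|S_N(a)-\mu(a)|\le\eta(h)\qquad\text{almost surely.}
\]
\end{definition}

\begin{corollary}\label{cor:threshold}
Let $\Phi_h$ be a Runge--Kutta method of order $p$ that satisfies~\eqref{eq:stab}. Let $B_h=I$, $u=0$ and $\sigma(h)^2/h\to0$. The scheme~\eqref{eq:scheme}, \eqref{eq:feedback} reproduces $\mu$ in all cases where Assumption~\ref{ass} holds and the flow is ergodic if and only if
\[
\liminf_{h\to0}\ \frac{\sigma(h)}{h^{(p+1)/2}}>0 .
\]
\end{corollary}

\begin{proof}
If the lower limit is positive, then~\eqref{eq:regime} holds for some $A$ and all small $h$, and Theorem~\ref{thm:above}(ii) applies. Otherwise Theorem~\ref{thm:below} gives a counterexample.
\end{proof}

\begin{remark}
The Hamiltonian in Theorem~\ref{thm:below} depends on the schedule $\sigma(h)$, so a particular ergodic system may need less noise, or none. The construction gives $C^\infty$ functions $H$ and $V$; it does not give the analyticity assumed in~\cite{BC}. The projection method $\Pi\circ\Phi_h$ has the same drift as~\eqref{eq:feedback}, and the proof applies to it unchanged. Exact conservation of energy therefore does not prevent the collapse.
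\end{remark}

\section{Analytical Demonstration}\label{sec:demo}

We illustrate the two sides of the threshold by explicit calculations.

\subsection{Critical Noise on an Energy Level}

Let $\Lambda=\{H=E\}$ be a compact connected regular level of a smooth Hamiltonian, and let $V=\frac12(H-E)^2$. Take $0<\beta|\nabla H|^2<2$ on $\Lambda$ and $u=O(h^{p+1})$. Consider
\begin{equation}\label{eq:recipe}
\begin{aligned}
\tilde x_k&=\Phi_h(x_k)-\beta\,(H(x_k)-E)\nabla H(x_k),\\
x_{k+1}&=\tilde x_k+h^{(p+1)/2}\Bigl(I-\frac{\nabla H\,\nabla H^\top}{|\nabla H|^2}\Bigr)(\tilde x_k)\,\xi_k+e_k .
\end{aligned}
\end{equation}
By Theorem~\ref{thm:above}, this scheme reproduces the microcanonical measure whenever the level is ergodic.

The matrix in~\eqref{eq:recipe} equals $P(\Pi\tilde x_k)+O(\dL(\tilde x_k))$. Hence
\[
\dL(x_{k+1})\le(1+C\sigma)\,\dL(\tilde x_k)+C\sigma^2+u .
\]
Together with~\eqref{eq:contract}, this gives $|H(x_k)-E|\le Ch^{p+1}$ for all $k$ when $x_0\in\Lambda$. This is the bound that~\eqref{eq:contract} provides without noise. Next, apply~\eqref{eq:mean} at step $j$ with $b=a\circ\varphi_{(k-j-1)h}$, and sum over $j<k$. For smooth $a$ we obtain
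\[
|\E\,a(x_k)-a(\varphi_{kh}x_0)|\le C_{a,T}\,h^p,\qquad kh\le T .
\]
Critical tangential noise thus retains both the energy bound and the weak order $p$. The cost is pathwise accuracy, since the noise accumulates to size $h^{p/2}$ in unit time. Probabilistic integrators retain pathwise order $p$ by taking $\sigma=h^{p+1/2}$~\cite{Conrad}. That scaling lies below the threshold.

\subsection{Two Harmonic Oscillators}

Apply Euler's method to $H_\lambda$ with irrational $\lambda$, and take $V=\frac12(H_\lambda-1)^2$. This polynomial system is not ergodic, but it satisfies the hypotheses of Theorem~\ref{thm:BC} and displays the mechanism behind Theorem~\ref{thm:below}. The calculation in Lemma~\ref{lem:signs} gives
\[
vs=\frac{2\lambda(\lambda-1)\,s(1-s)}{|\nabla H_\lambda|^2},
\]
independently of the gain. By Step 3 of the proof of Theorem~\ref{thm:below}, if $\sigma=o(h)$, then every limit of stationary measures near $\Lambda$ is carried by the two normal modes. The total energy remains accurate for all time, while its division between the oscillators, which the exact flow conserves, is lost.

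\section{Conclusion}\label{sec:conclusion}

Confinement near an ergodic invariant manifold does not by itself give correct long-time averages. Under Assumption~\ref{ass}, the averages do converge when the variance of the added noise dominates the truncation and round-off errors of one step and is small compared with the step size. For Runge--Kutta methods satisfying~\eqref{eq:stab}, no smaller order of noise works for all smooth ergodic flows. At the threshold, tangential noise on an energy level preserves both the order of the energy bound and the weak order of the method.

Several questions remain. The bound in Theorem~\ref{thm:above}(i) uses the exact flow only for times of order $\log(1/h)$, and we claim no algebraic rate in $h$. We have not treated singular target sets, a gain $\alpha$ that stays bounded as $h\to0$, or stochastic rounding as the only source of noise. We also do not know whether the counterexample can be made real analytic, or, for even $p$, realized in canonical coordinates.

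\begin{thebibliography}{99}

\bibitem{AC} R. Ah-Weng and P. V. Coveney, On the statistical reliability of chaotic simulations at reduced precision, arXiv:2611.15344 (2026).

\bibitem{AK} D. V. Anosov and A. B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, \emph{Trans. Moscow Math. Soc.} 23 (1970), 1--35.

\bibitem{ACR} U. M. Ascher, H. Chin and S. Reich, Stabilization of DAEs and invariant manifolds, \emph{Numer. Math.} 67 (1994), 131--149.

\bibitem{BC} J. Bae and D. E. Chang, Feedback integrators: non-asymptotic invariance for one-step methods and gain selection under Euler discretization, arXiv:2512.01528 (2025).

\bibitem{BHN} H. Berestycki, F. Hamel and N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, \emph{Comm. Math. Phys.} 253 (2005), 451--480.

\bibitem{BBM} J. Bourgain, H. Brezis and P. Mironescu, Another look at Sobolev spaces, in \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001, 439--455.

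\bibitem{CJP} D. E. Chang, F. Jim\'enez and M. Perlmutter, Feedback integrators, \emph{J. Nonlinear Sci.} 26 (2016), 1693--1721.

\bibitem{Conrad} P. R. Conrad, M. Girolami, S. S\"arkk\"a, A. Stuart and K. Zygalakis, Statistical analysis of differential equations: introducing probability measures on numerical solutions, \emph{Stat. Comput.} 27 (2017), 1065--1082.

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v{s}, Diffusion and mixing in fluid flow, \emph{Ann. of Math.} 168 (2008), 643--674.

\bibitem{Dolgopyat} D. Dolgopyat, On differentiability of SRB states for partially hyperbolic systems, \emph{Invent. Math.} 155 (2004), 389--449.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, \emph{Comm. Pure Appl. Math.} 28 (1975), 1--47.

\bibitem{FL} E. Faou and T. Leli\`evre, Conservative stochastic differential equations: mathematical and numerical analysis, \emph{Math. Comp.} 78 (2009), 2047--2074.

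\bibitem{FH} A. Fathi and M. R. Herman, Existence de diff\'eomorphismes minimaux, \emph{Ast\'erisque} 49 (1977), 37--59.

\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{Katok} A. B. Katok, Ergodic perturbations of degenerate integrable Hamiltonian systems, \emph{Math. USSR Izv.} 7 (1973), 535--571.

\bibitem{Kifer} Y. Kifer, \emph{Random Perturbations of Dynamical Systems}, Birkh\"auser, 1988.

\bibitem{QSY} W. Qi, Z. Shen and Y. Yi, Stochastic stability of physical measures in conservative systems, preprint (2024).

\bibitem{Reich} S. Reich, Backward error analysis for numerical integrators, \emph{SIAM J. Numer. Anal.} 36 (1999), 1549--1570.

\bibitem{SS} H. Sigurgeirsson and A. M. Stuart, Statistics from computations, in \emph{Foundations of Computational Mathematics}, London Math. Soc. Lecture Note Ser. 284, Cambridge University Press, 2001.

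\bibitem{Tupper} P. F. Tupper, Ergodicity and the numerical simulation of Hamiltonian systems, \emph{SIAM J. Appl. Dyn. Syst.} 4 (2005), 563--587.

\end{thebibliography}

\end{document}
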